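\documentclass[reqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\abs}[1]{\vert#1\vert}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\osc}{osc}

\title{Attracting cycles of the Sinkhorn--Newton method\\ for entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

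\begin{abstract}
We study the global behavior of the Sinkhorn--Newton method, which solves entropic optimal transport problems by full Newton steps in logarithmic variables. We show that its iterates are always bounded, and that they converge from every starting point if the regularization is large compared with the cost, regardless of the dimension. Our main result is that the method is nevertheless not generally convergent. For every large $n$ there is an open set of pairs of $n$-point clouds in the plane for which, with uniform weights, quadratic cost and the standard initialization, the iterates are attracted to a periodic orbit. The constraint violation can be made to exceed any given constant at every iteration.
\end{abstract}

\section{Introduction}

Since the work of Cuturi \cite{Cuturi}, entropic regularization has been a standard way of computing with optimal transport. It turns the transport problem into the problem of scaling a positive matrix to given row and column sums. The Sinkhorn--Knopp algorithm \cite{SK} solves this problem from every starting point, but slowly if the regularization is weak. Brauer, Clason, Lorenz and Wirth \cite{BCLW} therefore proposed to apply Newton's method to the logarithms of the scaling factors. Their analysis is local. Their algorithm, however, has no line search and no warm start. It takes full steps from the zero potentials, and it converges in all of their experiments, even where the error starts out large and increases along the way. They attribute this robustness to the logarithmic variables. This raises the question of whether the method is in fact globally convergent, at least for almost all data.

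The global results that we know for Newton-type methods in this area rely on a safeguard, such as box constraints in Cohen et al.\ \cite{CMTV} or damping in Kitagawa, M\'erigot and Thibert \cite{KMT} and Barnfield et al.\ \cite{BBFH}. On the other hand, it is classical that Newton's method for polynomials can have attracting cycles, so that it is not \emph{generally convergent}; see, e.g., Reinke, Schleicher and Stoll \cite{RSS} and the references therein. Such examples do not decide our question, because the scaling equations are very special. Their scalar prototype is $\e^u=a$, for which Newton's method converges from every starting point. The closest results concern a different scaling algorithm, the Bregman Douglas--Rachford splitting. Building on work of Ma, Lemley \cite{Lemley} proved that it converges when the cross-ratios of the matrix are small, and certified attracting cycles for it by computer.

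\subsection{Our contribution}

We answer the question in the negative. The Sinkhorn--Newton method fails on an open set of problems with uniform histograms and squared Euclidean cost in the plane, and on these problems no iterate comes close to being feasible (Theorem~\ref{thm:cycle}). We also show what remains true. The iterates never escape to infinity, and they converge globally above an explicit regularization threshold that depends neither on the histograms nor on their dimension (Theorem~\ref{thm:global}). To our knowledge, these are the first global results for the undamped method. All proofs are analytic. The main idea is to read a Newton step as the response of an electrical network, and to assemble an oscillating circuit from the entries of a transport plan.

Section~\ref{sec:method} recalls the method, states both theorems and proves the positive one. Section~\ref{sec:circuit} constructs a periodic orbit of an idealized circuit. Section~\ref{sec:proof} turns it into an attracting cycle of a transport problem, and Section~\ref{sec:conclusion} lists some remaining questions.

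\subsection{Notation}

Products, quotients and exponentials of vectors and matrices are taken entrywise, except for the matrix--vector products in \eqref{eq:system} and in the \emph{marginals} $(P\one,P^\top\one)$ of a matrix $P$. The \emph{mass} of $P$ is the sum of its entries. We write $\norm{\cdot}$ for the $\ell_1$-norm and $\osc\varphi:=\max_i\varphi_i-\min_i\varphi_i$.

Let $G$ be a connected bipartite graph with edge set $E$, whose two vertex classes are called rows and columns. We identify $\R^E$ with the matrices that vanish outside $E$, and $\one_e$ is the unit vector of the edge $e$. An element of $\R^E$ with zero marginals is a \emph{circulation}. The orthogonal complement of the circulations is
\[
\cU:=\{u\in\R^E:\ u_{ij}=\varphi_i+\gamma_j\text{ on $E$ for some vectors }\varphi,\gamma\}.
\]
For $P\in\R^E$ positive on $E$, let $\Pi_P$ be the orthogonal projection onto $\cU$ for the inner product $\sum_eP_e\xi_e\xi'_e$. Thus $\Pi_P\zeta$ is the unique element of $\cU$ for which $P(\Pi_P\zeta-\zeta)$ is a circulation.

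\section{Global behavior of the Sinkhorn--Newton method}\label{sec:method}

We first recall the transport problem and write the Newton step as a projection. We then state our results and explain the electrical interpretation behind the counterexample.

\subsection{Problem setting}

Let $a\in\R^n$ and $b\in\R^m$ be positive probability vectors, $C\in\R^{n\times m}$ a cost matrix and $\eps>0$. The entropic transport problem is to minimize
\[
\sum_{ij}C_{ij}P_{ij}+\eps\sum_{ij}P_{ij}(\log P_{ij}-1)
\]
over all $P\ge0$ with marginals $(a,b)$. With $K:=\exp(-C/\eps)$, its solution $P^*$ is the unique matrix with these marginals that has the form
\begin{equation}\label{eq:scaling}
P_{ij}=K_{ij}\e^{-(f_i+g_j)/\eps}.
\end{equation}
Here $G$ is the complete bipartite graph. As an intermediate step we will also consider kernels $K$ that are positive on the edges of some connected bipartite graph $G$ and zero elsewhere, and positive $a,b$ with equal but arbitrary sums.

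\subsection{Algorithm}

Given $P$ of the form \eqref{eq:scaling}, the Sinkhorn--Newton method \cite[Algorithm~1]{BCLW} solves
\begin{equation}\label{eq:system}
\frac1\eps\begin{bmatrix}\diag(P\one)&P\\P^\top&\diag(P^\top\one)\end{bmatrix}
\begin{bmatrix}\delta f\\ \delta g\end{bmatrix}
=\begin{bmatrix}P\one-a\\P^\top\one-b\end{bmatrix}
\end{equation}
and adds $(\delta f,\delta g)$ to $(f,g)$. Since $G$ is connected, the solution exists and is unique up to multiples of $(\one,-\one)$, which do not affect $P$. The standard initialization is $f=g=0$, that is, $P^0=K$. We assume that \eqref{eq:system} is solved exactly.

Put $u_{ij}:=-(f_i+g_j)/\eps$ and $\delta_{ij}:=-(\delta f_i+\delta g_j)/\eps$. Then $P=K\e^u$, and \eqref{eq:system} says that $\delta=\delta(u)$ is the unique element of $\cU$ such that
\begin{equation}\label{eq:step}
P(1+\delta)\quad\text{has marginals }(a,b).
\end{equation}
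The method iterates the map $N(u):=u+\delta(u)$ on $\cU$.

\begin{lemma}\label{lem:formula}
Let $Q\in\R^E$ be any matrix with marginals $(a,b)$. For $u,\xi\in\cU$ and $P=K\e^u$,
\begin{equation}\label{eq:formula}
N(u)=\Pi_P\bigl(u-1+Q/P\bigr),\qquad N'(u)\xi=-\Pi_P(\delta\xi).
\end{equation}
Moreover, the marginals of $K\e^{N(u)}$ are entrywise at least $(a,b)$.
\end{lemma}

\begin{proof}
By \eqref{eq:step}, $P(1+\delta)-Q$ is a circulation, so $\delta=\Pi_P(Q/P-1)$. Differentiating in the direction $\xi$ shows that $P(\xi+\delta\xi+\delta'(u)\xi)=P(N'(u)\xi+\delta\xi)$ is a circulation, which is the second formula. The last claim follows from $P\e^\delta\ge P(1+\delta)$.
\end{proof}

\subsection{Convergence and non-convergence}

We begin with the positive result. It involves the cost and the regularization only through
\[
\Delta:=\frac1\eps\max_{i,i',j,j'}\bigl(C_{ij'}+C_{i'j}-C_{ij}-C_{i'j'}\bigr),
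\qquad B:=\frac{1+\e^{\Delta/2}}2 .
\]

\begin{theorem}\label{thm:global}
Let $P^k$ be the Sinkhorn--Newton iterates from arbitrary initial potentials, and let $Z_k$ be the mass of $P^k$. For all $k\ge1$,
\begin{equation}\label{eq:bounds}
Z_k+1\le\e Z_{k+1}\le Z_k+\e^{1+B},\qquad P^k_{ij}\ge\e^{-\Delta}a_ib_j/Z_k .
\end{equation}
In particular, the entries of $P^k$ stay bounded and bounded away from zero. If $\Delta\le2\log(5/2)$, then $P^k\to P^*$.
\end{theorem}

\begin{proof}
Fix $k\ge1$, write $P=P^k$ and let $(a^k,b^k)$ be its marginals. By Lemma~\ref{lem:formula}, $a^k\ge a$ and $b^k\ge b$. Summing the inequality $P_{ij'}P_{i'j}\le\e^\Delta P_{ij}P_{i'j'}$ over $i',j'$ gives $a^k_ib^k_j\le\e^\Delta P_{ij}Z_k$, and hence the second bound in \eqref{eq:bounds}.

Next we use a classical estimate going back to Hopf \cite{Hopf}. Normalize two rows of $P$ to probability vectors. The odds that they assign to any set of columns differ by a factor of at most $\e^\Delta$, so their total variation distance is at most $\lambda:=\tanh(\Delta/4)$. The same holds for columns. With $\delta_{ij}=\varphi_i+\gamma_j$, the row equations in \eqref{eq:step} read
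\begin{equation}\label{eq:row}
\varphi_i+\sum_j\frac{P_{ij}}{a^k_i}\gamma_j=\frac{a_i}{a^k_i}-1\in(-1,0].
\end{equation}
Hence $\osc\varphi\le1+\lambda\osc\gamma$, and likewise $\osc\gamma\le1+\lambda\osc\varphi$. It follows that $\osc\gamma\le1/(1-\lambda)=B$. Using \eqref{eq:row} again, we get $\delta_{ij}\le\osc\gamma\le B$.

The function $\psi(t):=(\e^t-1-t)/t^2=\int_0^1(1-s)\e^{st}\,ds$ is positive and increasing. Let $h:=1+\delta\in\cU$. Since $Ph$ has the same marginals as $(a_ib_j)_{ij}$, we have $\sum Ph=1$ and $\sum Ph^2=\sum_{ij}a_ib_jh_{ij}\le1+B$. Therefore
\[
\e Z_{k+1}=\sum P\e^h=Z_k+1+\sum Ph^2\psi(h)
\]
lies between $Z_k+1$ and $Z_k+1+(1+B)\psi(1+B)\le Z_k+\e^{1+B}$. This proves \eqref{eq:bounds}.

If $\Delta\le2\log(5/2)$, then $B\le7/4$, and $\psi(7/4)<0.99$. The function $\Phi(u):=\sum K\e^u-\sum_{ij}a_ib_ju_{ij}$ then satisfies
\[
\Phi(u+\delta)-\Phi(u)=\sum P(\e^\delta-1)-\sum P(1+\delta)\delta
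=-\sum P\delta^2\bigl(1-\psi(\delta)\bigr)\le-\frac1{100}\sum P\delta^2 .
\]
By \eqref{eq:bounds} the iterates stay in a compact subset of $\cU$, so the steps $\delta$ tend to zero. By \eqref{eq:step}, every accumulation point of $(P^k)$ has marginals $(a,b)$ and thus equals $P^*$.
\end{proof}

So the method can only fail by oscillating forever. Our main result is that this happens, and that it is stable under perturbations. We call a periodic orbit $u,N(u),\dots,N^T(u)=u$ an \emph{attracting cycle} if the spectral radius of $(N^T)'(u)$ is less than one.

\begin{theorem}\label{thm:cycle}
For every $R>0$ there is an $n_0$ such that for all $n\ge n_0$ and all $\eps>0$ there is a non-empty open set of configurations $(X_1,\dots,X_n,Y_1,\dots,Y_n)\in(\R^2)^{2n}$ with the following property. For
\[
a=b=\tfrac1n\one,\qquad C_{ij}=\norm{X_i-Y_j}_2^2,\qquad P^0=K,
\]
the Sinkhorn--Newton iterates converge to an attracting cycle, and
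\[
\norm{P^k\one-a}\ge R\quad\text{and}\quad\norm{(P^k)^\top\one-b}\ge R\qquad\text{for all }k\ge0.
\]
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\begin{remark}
The value of $\eps$ only fixes the length scale. The proof shows that the points can be taken in the unit square if $\eps\le c_R/\log n$ for some $c_R>0$. Together, the two theorems also show that the supremum of all $\Delta_0$ such that $\Delta\le\Delta_0$ guarantees global convergence in all dimensions is positive and finite.
\end{remark}

\subsection{Relation to electrical networks}\label{sec:electrical}

Orient every edge of $G$ from its row to its column. Then $\cU$ is the space of \emph{voltages} $u_{ij}=z_i-z_j$ of node potentials $z$, and circulations are the currents that satisfy Kirchhoff's current law. By \eqref{eq:step}, $P(1+\delta)$ is the electrical flow from $a$ to $b$ for the conductances $P$. The same flow drives the directed Physarum dynamics; see Straszak and Vishnoi \cite{SV}.

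The following picture motivates the construction but is not used in the proofs. Let $(a,b)$ be the marginals of some $c\in\R^E$, so that $I:=P(1+\delta)-c$ is a circulation. If $c_e=K_e$ and the voltages on $e$ are small, then $I_e\approx K_e(u_e+\delta_e)$, and the edge acts as a \emph{resistor}. If $c_e=0$, the edge acts as a slowly recovering \emph{diode}. While $P_e$ is tiny, it carries almost no current and its voltage can jump freely. Once $P_e$ is huge, its voltage falls by about one per step, \emph{whatever the sign of the current}. A diode can therefore serve as a switch that closes suddenly and opens again after a prescribed delay.

\section{An oscillating circuit}\label{sec:circuit}

Throughout, $M$ is a sufficiently large integer, and
\[
D:=\sqrt M,\qquad L:=4M,\qquad T:=3M+1 .
\]
The circuit $\cH$ has the nodes $v_0,\dots,v_L,s,t$ and the following arcs:
\begin{itemize}
\item the \emph{chain} of diodes $v_{i-1}\to v_i$ for $1\le i\le L$, each in parallel with a resistor of conductance $L$;
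\item the \emph{first pair} of diodes, $v_0\to s$ and $t\to v_L$;
\item the \emph{second pair} of diodes, $t\to v_0$ and $v_L\to s$, each in parallel with a resistor of conductance $1$;
\item a resistor of conductance $4$ between $s$ and $t$.
\end{itemize}
Resistors are oriented arbitrarily, and the voltage of an arc is the potential of its tail minus that of its head. Apart from parallel arcs, $\cH$ is a subdivision of the complete graph on four vertices, so it is planar. The resistors alone connect all nodes.

One period has three phases. The set $\cA_k$ of \emph{active} diodes consists of the chain and the first pair for $0\le k<2M$, consists of the chain and the second pair for $2M\le k<3M$, and is empty for $k=3M$. In the first two phases $\cA_k$ is a spanning tree of $\cH$, and we let $j_k:=2M-1-k$ and $j_k:=3M-1-k$, respectively, be the time left in the phase.

The design imitates a switched-capacitor voltage doubler. In the first phase, the chain builds up a voltage between $s$ and $t$. In the second phase, this voltage is applied to the chain with the opposite polarity, so that all active diodes carry reverse current and can open at the same moment. In the last step the resistors reset all potentials to zero, which closes the chain and the first pair again.

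\subsection{A single diode}

We solve the recursion of one diode backwards from the moment at which it opens.

\begin{lemma}\label{lem:diode}
Let $M\le\ell\le3M$, and let $I_0,\dots,I_{\ell-1}\in[-M^3,M^3]$ satisfy $I_k\le-1$ for $k\ge\ell-M$. Then there are $x_k\ge-\frac12$ and $w_k>0$, depending continuously on $(I_k)$, such that $w_\ell=\e^{-D}$, $\sum_{k<\ell}\abs{x_k}\le3D$, and
\[
w_{k+1}=w_k\e^{-1-x_k},\qquad I_k=-w_kx_k,\qquad w_k\ge\e^{(\ell-1-k)/2}/M\qquad(0\le k<\ell).
\]
\end{lemma}

\begin{proof}
Given $w_{k+1}$, we have to solve
\begin{equation}\label{eq:lambert}
x_k\e^{1+x_k}=-I_k/w_{k+1}
\end{equation}
and set $w_k:=w_{k+1}\e^{1+x_k}$. The left-hand side is strictly increasing on $[-\frac12,\infty)$, and its range contains $[-\frac12,\infty)$.

For $k=\ell-1$ the right-hand side lies in $(0,M^3\e^D]$. Hence $0<x_{\ell-1}\le2D$ and $w_{\ell-1}=\abs{I_{\ell-1}}/x_{\ell-1}\ge1/M$. Let $k\le\ell-2$ and assume the lower bound for $w_{k+1}$. If $I_k\le0$, the right-hand side of \eqref{eq:lambert} is non-negative. Otherwise $k<\ell-M$, so $w_{k+1}\ge\e^{(M-1)/2}/M$, and the right-hand side is at least $-\frac12$. In both cases there is a unique solution $x_k\ge-\frac12$, it depends continuously on the data, and $w_k\ge\e^{1/2}w_{k+1}$.

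For $x\ge-\frac12$ we have $\e^{\abs x}\le1+\abs x\e^{\abs x}\le1+\abs x\e^{1+x}$. Therefore
\[
\sum_{k\le\ell-2}\abs{x_k}\le\sum_{j\ge0}\log\bigl(1+M^4\e^{-j/2}\bigr)=O(\log^2M)\le D.\qedhere
\]
\end{proof}

\subsection{The periodic orbit}

\begin{proposition}\label{prop:circuit}
There are constants $K_e>0$ for the diodes, and $T$-periodic sequences of node potentials $z^k$ and of currents $I^k$ satisfying Kirchhoff's current law on $\cH$, with the following properties. Let $u^k$ be the voltages of $z^k$ and put $w^k_e:=K_e\exp(u^k_e)$ for each diode $e$. Then for $0\le k\le3M$:
\begin{enumerate}
\item[(i)] on a resistor of conductance $\sigma$, $I^k_e=\sigma u^{k+1}_e$;
\item[(ii)] on an active diode, $I^k_e=w^k_e(1+u^{k+1}_e-u^k_e)$ and $w^k_e\ge\e^{j_k/2}/M$;
\item[(iii)] on an inactive diode, $I^k_e=0$ and $w^k_e\le\e^{-D}$;
\item[(iv)] on every arc, $\abs{u^k_e}\le M^3$ and $\abs{I^k_e}\le M^3$;
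\item[(v)] on the chain, $w^k_e\ge\e^{(M-1)/2}/M$ if $k\le2M$.
\end{enumerate}
\end{proposition}

\begin{proof}
We look for potentials of the form
\[
z^k(v_i)=(2i/L-1)p_k,\qquad z^k(t)=r_k,\qquad z^k(s)=-r_k,\qquad p_0=r_0=0 .
\]
The diodes of the chain, of the first pair and of the second pair then have the voltages $-2p_k/L$, $r_k-p_k$ and $r_k+p_k$. For $x,y\in\R^{3M}$ with $\norm x\le3D$ and $\norm y\le6D$, define
\begin{equation}\label{eq:pr}
\begin{aligned}
p_{k+1}-p_k&:=2M(1+x_k),\\
r_{k+1}-r_k&:=\pm(p_{k+1}-p_k)-1-y_k
\end{aligned}
\qquad(0\le k<3M),
\end{equation}
with the plus sign in the first phase and the minus sign in the second. In step $k$, the voltage of each chain diode thus changes by $-1-x_k$, and that of each diode of the active pair by $-1-y_k$. Uniformly in $x$, $y$ and $0\le k\le 3M$,
\begin{equation}\label{eq:asymp}
p_k=2Mk+O(M^{3/2}),\qquad r_k=2M\min\{k,4M-k\}+O(M^{3/2}).
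\end{equation}

Define the resistor currents by (i), and write $p=p_{k+1}$, $r=r_{k+1}$. Suppose that every diode of the chain, of the first pair and of the second pair carries the current $\alpha$, $\beta'$ and $\beta''$, respectively. Kirchhoff's law then holds at $v_1,\dots,v_{L-1}$. At $s$ and at $t$ it reads $\beta'+\beta''+p+9r=0$, and at $v_0$ and at $v_L$ it reads $\alpha+\beta'-\beta''=3p+r$. For $k<3M$ it is therefore satisfied if the inactive pair carries no current, while the chain and the active pair carry
\[
\alpha_k:=\begin{cases}4p_{k+1}+10r_{k+1},&k<2M,\\ 2p_{k+1}-8r_{k+1},&k\ge2M,\end{cases}
\qquad\text{and}\qquad\beta_k:=-p_{k+1}-9r_{k+1}.
\]
For $k=3M$ we set $z^{k+1}:=z^0=0$ and $I^k:=0$.

By \eqref{eq:asymp}, all voltages and currents are $O(M^2)$, which gives (iv). Moreover,
\[
\beta_k\le-1\quad(M\le k<3M),\qquad\alpha_k\le-4M^2+O(M^{3/2})\le-1\quad(2M\le k<3M).
\]
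Hence Lemma~\ref{lem:diode} applies to each of the three sequences $(\alpha_k)_{0\le k<3M}$, $(\beta_k)_{0\le k<2M}$ and $(\beta_k)_{2M\le k<3M}$. The first yields a new vector $x$ with $\norm x\le3D$, and the other two together yield a new vector $y$ with $\norm y\le6D$. This defines a continuous self-map of a compact convex set, which has a fixed point by Brouwer's theorem.

Take such a fixed point. Choose $K_e$ so that $w_e^{2M}=\e^{-D}$ on the first pair and $w^{3M}_e=\e^{-D}$ on the chain and the second pair. While a diode is active, its weights $w^k_e$ then coincide with those of Lemma~\ref{lem:diode}. This gives (ii) and (v).

It remains to check the bound in (iii). Recall that $x_k\ge-\frac12$ and $-\frac12\le y_k\le3D$. In each step of the second phase, the voltage of the first pair changes by $-4M(1+x_k)-1-y_k<0$, so its weight stays at most $\e^{-D}$ up to time $3M$. For the second pair we have $\log w^{2M}_e\le-D+M+3D$. In each step of the first phase its voltage increases by
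\[
4M(1+x_k)-1-y_k\ge2M-1-3D\ge M+3D .
\]
Hence $w^k_e\le\e^{-D}$ for $k<2M$.
\end{proof}

\section{Proof of Theorem \ref{thm:cycle}}\label{sec:proof}

We first draw $\cH$ in the square lattice, which gives a scaling problem with a sparse kernel. We show that this problem has an attracting cycle close to the orbit of Proposition~\ref{prop:circuit}. Finally, we approximate the kernel by a Gaussian one and make the histograms uniform. We write $A\lesssim A'$ if $A\le M^{q}A'$ for an absolute constant $q$ and all large $M$.

\subsection{A scaling problem on the lattice}

Replace each node of $\cH$ by a tree in such a way that we obtain a planar graph of maximum degree at most three with $O(M)$ edges, from which $\cH$ is recovered by contracting the trees. Subdivide edges to make this graph simple. By a theorem of Valiant \cite{Valiant}, a planar graph with $\nu$ vertices and maximum degree at most four can be drawn in a part of the lattice $\Z^2$ of area $O(\nu^2)$, with vertices at lattice points and edges along internally disjoint lattice paths. Take such a drawing and magnify it by the factor
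\[
S:=\lceil\e^D\rceil .
\]
The lattice points and unit edges that it covers form a connected graph $G$ with $\abs E=O(M^2S)$. Since $S\ge2$, it is an induced subgraph of $\Z^2$. It is the union of $O(M)$ edge-disjoint paths, one for each arc of $\cH$ and one for each tree edge, which we call \emph{strands}. Every strand has at least $S$ edges, and its interior vertices have degree two.

Let the rows be the vertices with even coordinate sum and the columns those with odd sum, and orient the edges as in Section~\ref{sec:electrical}. The orientation alternates along each strand. We define the kernel as follows.
\begin{itemize}
\item In the strand of a diode, choose one edge, other than the first and the last, that points in the direction of the diode. We identify it with the diode and give it the constant $K_e$ from Proposition~\ref{prop:circuit}.
\item If the strand of a resistor of conductance $\sigma$ has $S'$ edges, each of these \emph{resistor edges} gets $K_e:=\sigma S'$.
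\item All remaining edges are \emph{wires} and get $K_e:=S^2$.
\end{itemize}
Put $c_e:=0$ on diodes and $c_e:=K_e$ on all other edges, and let $(a,b)$ be the marginals of $c$. They are positive, since every vertex meets an edge that is not a diode. Their common sum is $O(M^2S^3)$.

Extend the potentials $z^k$ to $G$ so that they are constant along wires and linear along resistor strands. We again write $u^k\in\cU$ for their voltages. The currents $I^k$ extend along the strands and through the trees to circulations on $G$ with $\abs{I^k_e}\lesssim1$. Then $Q^k:=c+I^k$ has marginals $(a,b)$, and
\begin{equation}\label{eq:linear}
\begin{aligned}
I^k_e/K_e&=u^{k+1}_e,&\abs{u^k_e}&\le M^3/S&&\text{on resistor edges},\\
\abs{I^k_e}/K_e&\lesssim S^{-2},&u^k_e&=0&&\text{on wires}.
\end{aligned}
\end{equation}

\subsection{Estimates for one step}

Let $\rho:=\e^{-D/2}$. In this subsection, fix $0\le k\le3M$ and $u\in\cU$ with $\norm{u-u^k}\le\rho$, and put $P:=K\e^u$. Then $P_e$ is within a factor of two of $w^k_e$ on diodes and of $K_e$ on all other edges.

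\begin{lemma}\label{lem:projection}
We have $\norm{\Pi_P\one_e}\lesssim1$ for every edge $e$, and $\norm{\Pi_P\one_e}\lesssim\e^{-D}$ if $e$ is an inactive diode. If $e,e'\in\cA_k$, then $\abs{(\Pi_P\one_e-\one_e)_{e'}}\lesssim\e^{-j_k/2}$.
\end{lemma}

\begin{proof}
Let $\eta:=\Pi_P\one_e$. Since $\Pi_P$ is an orthogonal projection, $\sum P\eta^2=P_e\eta_e$, and hence $0\le\eta_e\le1$. As $J:=P(\eta-\one_e)$ is a circulation, $\eta$ is the voltage of a potential that is harmonic for the conductances $P$ except at the two ends of $e$. By the maximum principle, all differences of this potential are at most $\eta_e$. It is monotone along each strand that does not contain $e$, and the strand of $e$ splits into at most three monotone pieces. Thus $\norm\eta\le O(M)\,\eta_e$, which proves the first claim.

The ends of a diode $e$ are joined by a path of resistor edges and wires. The sum of $1/P$ over all such edges is at most $2\sum1/\sigma+2\abs E/S^2=O(1)$, where $\sigma$ runs over the conductances of the resistors of $\cH$. The Cauchy--Schwarz inequality along the path gives $\eta_e^2\le O(1)\sum P\eta^2=O(1)P_e\eta_e$. So $\eta_e=O(P_e)$, and the second claim follows from Proposition~\ref{prop:circuit}\,(iii).

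Now let $e,e'\in\cA_k$. The circulation $J$ induces a current on $\cH$ that satisfies Kirchhoff's law. Since potential differences are at most one, its absolute value is at most $2\sigma\le2L$ on a resistor and at most $2\e^{-D}$ on an inactive diode. The remaining arcs form the spanning tree $\cA_k$. Summing over the cut of $\cH$ that contains $e'$ and no other tree arc gives $\abs{J_{e'}}\lesssim1$. It remains to divide by $P_{e'}\ge\e^{j_k/2}/(2M)$.
\end{proof}

We measure the active part of a vector by $\abs\xi_k:=\sum_{e\in\cA_k}\abs{\xi_e}$. In particular, $\abs\xi_{3M}=0$.

\begin{lemma}\label{lem:onestep}
There is $\kappa=M^q$, with an absolute constant $q\ge1$, such that for all $\xi\in\cU$,
\begin{align}
\norm{N(u)-u^{k+1}}&\le\kappa\bigl(\norm{u-u^k}+\e^{-D}\bigr),\label{eq:defect}\\
\norm{N'(u)\xi}&\le\kappa\abs\xi_k+\kappa\rho\norm\xi,\label{eq:crude}\\
\abs{N'(u)\xi}_k&\le(1+\kappa\e^{-j_k/2})\abs\xi_k+\kappa\rho\norm\xi\qquad(k<3M).\label{eq:fine}
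\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:formula}, $N(u)-u^{k+1}=\Pi_P\zeta$ with $\zeta:=u-1+Q^k/P-u^{k+1}$. Let $d:=u-u^k$. On an active diode, Proposition~\ref{prop:circuit}\,(ii) gives
\[
\zeta_e=d_e+(1+u^{k+1}_e-u^k_e)(\e^{-d_e}-1),
\]
so $\abs{\zeta_e}\lesssim\abs{d_e}$. On each of the $O(M)$ inactive diodes, $Q^k_e=0$ and $\abs{\zeta_e}\lesssim1$. On every other edge, with $\iota:=I^k_e/K_e$,
\[
\zeta_e=(\e^{-u_e}-1+u_e)+\iota(\e^{-u_e}-1)+(\iota-u^{k+1}_e),
\]
so $\abs{\zeta_e}\lesssim\abs{d_e}+S^{-2}$ by \eqref{eq:linear}. Since $\abs ES^{-2}\lesssim\e^{-D}$, the first two bounds of Lemma~\ref{lem:projection} give \eqref{eq:defect}.

In particular, $\delta=N(u)-u$ satisfies $\norm{\delta-(u^{k+1}-u^k)}\lesssim\rho$. Hence $\abs{\delta_e}\lesssim1$ on diodes and $\abs{\delta_e}\lesssim\rho$ on all other edges. On active diodes we have more precisely
\[
\abs{1+\delta_e}\lesssim\abs{I^k_e}/w^k_e+\rho\lesssim\e^{-j_k/2}+\rho .
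\]
Now write $N'(u)\xi=-\sum_e\delta_e\xi_e\Pi_P\one_e$. By Lemma~\ref{lem:projection}, the terms with $e\notin\cA_k$ have total norm $\lesssim\rho\norm\xi$. For $e\in\cA_k$, the same lemma gives $\abs{\delta_e}\norm{\Pi_P\one_e}\lesssim1$ and $\abs{\delta_e}\,\abs{\Pi_P\one_e}_k-1\lesssim\e^{-j_k/2}+\rho$. This proves \eqref{eq:crude} and \eqref{eq:fine}.
\end{proof}

\subsection{The attracting cycle}

According to Lemma~\ref{lem:onestep}, errors grow noticeably only in the last $O(\log M)$ steps of a phase, while the reset at time $3M$ almost erases them.

\begin{proposition}\label{prop:attract}
The map $N$ has a $T$-periodic attracting cycle $(\hat u^k)$ with $\norm{\hat u^k-u^k}\le\rho$ for all $k$.
\end{proposition}

\begin{proof}
We use the $T$-periodic family of norms $\norm\xi_{(k)}:=\abs\xi_k+\kappa^{-2}\norm\xi$. They satisfy $\kappa^{-2}\norm\xi\le\norm\xi_{(k)}\le2\norm\xi$. For large $M$ we have $2\kappa^3\rho\le1$. On the ball $\norm{u-u^k}\le\rho$, Lemma~\ref{lem:onestep} then gives $\norm{N'(u)\xi}_{(k+1)}\le\Lambda_k\norm\xi_{(k)}$ with
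\[
\Lambda_k:=\begin{cases}
1+2/\kappa&\text{if $k<3M$ and $j_k\ge4\log\kappa$},\\
2\kappa&\text{if $k<3M$ and $j_k<4\log\kappa$},\\
2\kappa^3\rho&\text{if $k=3M$}.
\end{cases}
\]
Indeed, in the first case $\cA_{k+1}=\cA_k$, and we add \eqref{eq:fine} to $\kappa^{-2}$ times \eqref{eq:crude}. The other two cases follow from \eqref{eq:crude} alone. Since $\kappa\ge M$,
\[
\Gamma:=\prod_{k<3M}\Lambda_k\le\e^6(2\kappa)^{8\log\kappa+2}=\e^{O(\log^2M)}=\e^{o(D)} .
\]

Let $\tau:=\e^{-3D/4}$ and $\norm{u-u^0}_{(0)}\le\tau$. By \eqref{eq:defect}, $\norm{N(u^k)-u^{k+1}}_{(k+1)}\le2\kappa\e^{-D}$. The mean value inequality and induction give, for $0\le k\le3M$,
\[
\norm{N^k(u)-u^k}_{(k)}\le\Lambda_0\cdots\Lambda_{k-1}\bigl(\tau+2k\kappa\e^{-D}\bigr)\le2\Gamma\tau\le\kappa^{-2}\rho .
\]
The last inequality keeps $N^k(u)$ in the ball on which the bound $\Lambda_k$ holds, so that the induction can continue. One more step yields
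\[
\norm{N^T(u)-u^0}_{(0)}\le4\kappa^3\rho\Gamma\tau+2\kappa\e^{-D}\le\tau .
\]
Moreover, the operator norm of $(N^T)'(u)$ with respect to $\norm\cdot_{(0)}$ is at most $2\kappa^3\rho\Gamma<1$. Hence $N^T$ is a contraction of the ball $\norm{u-u^0}_{(0)}\le\tau$ into itself. The orbit of its fixed point is the required cycle.
\end{proof}

By Proposition~\ref{prop:circuit}\,(v), the mass of $K\e^{\hat u^k}$ is at least $\e^{(M-1)/2}/(2M)$ for $0\le k\le2M$. To obtain this bound at all times, we use two copies of the problem. Let $v$ be a rightmost vertex of $G$. Reflect $G$ in the vertical line through $v+(1,0)$, which preserves rows and columns, and join $v$ to its mirror image by two unit edges with $K_e=c_e=1$. The result, again called $G$, is a connected induced subgraph of $\Z^2$, and we again let $(a,b)$ be the marginals of $c$.

The two new edges are bridges, so every circulation vanishes on them. By Lemma~\ref{lem:formula} with $Q=c$, the new map $N$ therefore acts separately on the two copies and on each bridge. On a bridge it is $u\mapsto u-1+\e^{-u}$, which fixes $0$ and has derivative zero there. Running the second copy with a delay of $M$ steps, we obtain an attracting cycle on which the mass is always at least $\e^{(M-1)/2}/(2M)$. In contrast, $\sum_ia_i=O(M^2S^3)=\e^{O(\sqrt M)}$.

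We now fix $M$ so large that the ratio of these two quantities exceeds $R+2$. We divide $K$, $a$ and $b$ by $\sum_ia_i$, which does not change $N$, and then replace $K$ by one of the matrices on the cycle. To summarize:
\begin{itemize}
\item[($*$)] The vectors $a,b$ are positive probability vectors, the support of $K$ is a connected induced subgraph $G$ of $\Z^2$, and the orbit of $u=0$ is an attracting cycle on which the mass always exceeds $R+2$.
\end{itemize}

\subsection{Quadratic cost and uniform histograms}

We will use twice that attracting cycles persist. Regard $N$ as a map on the pairs $(\varphi,\gamma)$ modulo $(\one,-\one)$. Near a non-negative kernel with connected support, this map is smooth jointly in its argument, in all entries of $K$, and in the probability vectors $a,b$, because the matrix in \eqref{eq:system} is invertible on the orthogonal complement of $(\one,-\one)$. In a suitable norm, $N^T$ contracts all small closed balls around a point of an attracting cycle into their interior, and on each such ball this remains true for nearby data. Suppose that the orbit of $0$ converges to the cycle. It enters such a ball after finitely many steps. Hence, for all nearby data, the orbit of $0$ also converges to an attracting cycle, and it is as close to the original orbit as we wish, uniformly in time.

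The vertices $i,j$ of the graph $G$ in ($*$) are points of $\Z^2$. Choose vectors $h_i\in\R^2$, one for each vertex, such that
\[
2\langle i-j,\,h_i-h_j\rangle=\log(a_ib_j/K_{ij})\qquad\text{for every edge }ij .
\]
This is possible because the horizontal edges form disjoint paths and only prescribe differences of first components, and likewise for the vertical edges and the second components. For large $n$ put
\[
\eps_n:=\frac1{2\log n},\qquad X_i:=i+\eps_nh_i\ \text{ for rows }i,\qquad Y_j:=j+\eps_nh_j\ \text{ for columns }j.
\]
Choose positive integers $n_i$ and $m_j$ with $\sum_in_i=\sum_jm_j=n$ such that $n_i/n\to a_i$ and $m_j/n\to b_j$. Since $\e^{-1/\eps_n}=n^{-2}$, we have
\[
K^{(n)}_{ij}:=n_im_j\exp\Bigl(-\frac{\norm{X_i-Y_j}_2^2}{\eps_n}\Bigr)
=\frac{n_im_j}{n^2}\exp\Bigl(-\frac{\norm{X_i-Y_j}_2^2-1}{\eps_n}\Bigr).
\]
If $ij$ is an edge, this tends to $K_{ij}$ as $n\to\infty$, by the choice of $h$. Otherwise $\norm{i-j}_2>1$, because $G$ is induced, and the limit is $0=K_{ij}$. By persistence, for all large $n$ the orbit of $0$ for the kernel $K^{(n)}$ and the histograms $(n_i/n)$, $(m_j/n)$ converges to an attracting cycle, and its mass always exceeds $R+\frac32$.

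Now consider the $n\times n$ transport problem with $n_i$ source points at $X_i$, $m_j$ target points at $Y_j$, uniform histograms, quadratic cost and regularization $\eps_n$. (Duplication of rows and columns is used for a similar purpose in \cite{Lemley}.) By \eqref{eq:step}, the potentials that are constant on each group of coinciding points form an invariant subspace. On it, the block sums of the iterates are the iterates for $K^{(n)}$. So the orbit of $0$ converges to a cycle that is attracting within this subspace.

A complement of the subspace is spanned by the potentials that are supported on one group and sum to zero. Let $\varphi$ be such a potential on a group of rows, and let $\xi\in\cU$ be the corresponding matrix. At a point $P$ of the cycle, all rows of the group are equal and have some sum $\mu$, and $\mu\ge1/n$ by Lemma~\ref{lem:formula}. The column sums of $P\xi$ and of $P\delta\xi$ vanish. Their row sums are $\mu\varphi$ and, by \eqref{eq:step}, $(1/n-\mu)\varphi$. Consequently
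\[
N'(u)\xi=-\Pi_P(\delta\xi)=\Bigl(1-\frac1{n\mu}\Bigr)\xi,\qquad0\le1-\frac1{n\mu}<1 .
\]
The same holds for groups of columns. Hence the cycle is attracting for the full $n\times n$ problem.

By persistence again, for every configuration in a neighborhood of this one in $(\R^2)^{2n}$, the iterates from $P^0=K$ converge to an attracting cycle and always have mass at least $R+1$. As $a$ and $b$ have sum one, both constraint violations are then at least $R$. Finally, multiplying all points by $(\eps/\eps_n)^{1/2}$ gives the same kernel for any prescribed $\eps>0$. This proves Theorem~\ref{thm:cycle}.\qed

\section{Conclusion}\label{sec:conclusion}

In logarithmic variables, Newton's method for entropic optimal transport is bounded for all data and globally convergent for strong regularization. It is not generally convergent, even for uniform point clouds in the plane with quadratic cost, and small random perturbations of the data do not remove the failure. A global guarantee therefore requires a safeguard or a restriction of the class of problems. Our examples are far too large for computation and say nothing about how often the method fails in practice. We leave open how small a counterexample can be, whether one exists for quadratic cost on the line, and whether some fixed step size below one guarantees convergence for all data.

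\end{document}
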